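# A Sharp Lower Bound for Isotropic Mutation with Arbitrary Recombination in Euclidean Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** The (1+1) Evolution Strategy needs $\Theta(nt)$ evaluations to halve its distance from the minimum of SPHERE in $\mathbb R^n$ $t$ times. Recombination improves the constant, and we determine by how much it can do so. We consider all strategies that combine isotropic mutation vectors linearly. They have unlimited memory and see exact function values, but they do not see the coordinates of the vectors. For $1\le t\le n^{1/10}$, every such strategy needs $(2\ln2-o(1))\,nt$ evaluations with high probability. Weighted recombination, which uses only ranks, comes arbitrarily close to this constant. The proof shows that an exact, adaptively chosen linear measurement of a Gaussian Gram matrix is worth asymptotically at most half a nat of log-likelihood, as long as there are between $n$ and $3n^{1.1}$ measurements and no more vectors than measurements.

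**Keywords:** Evolution Strategies, Black-Box Optimization, Recombination, Lower Bounds, Wishart Matrices

## 1 Introduction

An evolution strategy (ES) explores $\mathbb R^n$ by mutation, which supplies random directions, and by recombination, which combines directions it already has. Its runtime is the number of function evaluations. The basic test case is a function that increases with the distance from its optimum $\mathbf o$, such as $\mathrm{SPHERE}(\mathbf x)=|\mathbf x-\mathbf o|^2$.

Mutation alone is well understood. Jägersküpper [11] proved that the (1+1) ES with isotropic mutations needs $\Omega(n)$ expected steps to halve the distance, however the mutation length is adapted. He also proved that the 1/5-rule attains this order; see [1] for a later drift analysis. The lower bound extends to mutating any previously sampled point [12] and to line searches in isotropic directions [13].

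Recombination does help. With the ideal mutation length, the (1+1) ES reduces the logarithm of the distance by about $0.2025/n$ per evaluation [5]. Arnold [3] derived recombination weights for which this figure approaches $0.5/n$ in large populations, and Akimoto, Auger, and Hansen [2] analyzed the one-generation gain rigorously. These works optimize within one family of update rules. They do not exclude a faster strategy that stores all its mutations, returns to old directions, and fits models to exact function values.

Counting arguments [15, 8] cannot decide this question, since they need finitely many possible answers per step. Bounds for matrix-vector queries [6] allow real answers, but use the fact that the unexplored part of a Wishart matrix is again Wishart. This is no longer true after scalar evaluations.

### The Scenario

Let $\mathbf a$ be the starting point. We scale so that $|\mathbf a-\mathbf o|=1$, and the strategy knows this distance.

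**Definition 1.** An *isotropic strategy* does the following in step $k=1,\dots,N$.

1. A unit vector $\mathbf u_k$ is drawn uniformly and independently of the past. Its coordinates are not disclosed.
2. The strategy chooses reals $v_1,\dots,v_k$ as a Borel function of the earlier answers and of private random numbers.
3. It receives the exact function value at $\mathbf a+\sum_{i\le k}v_i\mathbf u_i$.

Finally, it outputs a point $\mathbf a+\sum_{i\le N}v_i\mathbf u_i$, which need not have been evaluated.

The coefficients are chosen afresh in each step. Thus the definition covers Gauss mutations, the 1/5-rule, any selection based on function values, recombination with arbitrary real weights, mirrored sampling, momentum, and line searches.

Hiding the coordinates follows the unbiased model of Lehre and Witt [14]. Some such condition is needed, because a strategy that sees the vectors can compute the minimum of SPHERE from $n$ values. In particular, orthogonalized mutations are not covered.

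### Results

For $1\le t\le n^{1/10}$, every isotropic strategy needs $(2\ln2-o(1))nt$ steps to get within distance $2^{-t}$ of the minimum of SPHERE (Theorem 2). Arnold's weights with a fixed schedule of step lengths come arbitrarily close to this bound on the whole function class of [11] (Theorem 3). In this range, therefore, the ideal (1+1) ES can be improved by the factor $0.5/0.2025\approx2.47$ and no further.

For strategies that store $o(n)$ points, a short geometric argument gives the bound for all $t\ge1$. With unlimited memory, the bound is false for $t\ge n$ (Proposition 1). The difficulty in Theorem 2 is that after $n$ steps the optimum is already a combination of the available vectors. Only lack of information keeps the strategy from finding it.

The information bound (Theorem 1) is a one-sided, adaptive, high-dimensional analogue of Wilks' theorem [18]. Section 2 compares the densities of fixed measurements in two different dimensions. Section 3 deals with adaptivity and derives the runtime bounds.

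### Notions and Notations

For matrices, $\langle A,B\rangle=\operatorname{tr}A^\top B$. We write $|A|$ for the Frobenius norm and $\|A\|$ for the operator norm. The orthogonal projection onto a subspace $L$ is $\Pi_L$. For a subspace $H\subseteq\mathbb R^M$, $\mathrm{Sym}(H)$ is the space of symmetric matrices with range in $H$.

Under $\mathbb P_k$, the matrix $X\in\mathbb R^{k\times M}$ has independent $N(0,1/k)$ entries, and $W=X^\top X$. For $P\succ0$ put
$$\ell(P,W)=\tfrac12\bigl(\ln\det P-\langle P-I,W\rangle\bigr),\qquad W_P=P^{1/2}WP^{1/2}.$$
Then $e^{k\ell(P,W)}$ is the density, relative to $\mathbb P_k$, of the law under which $XP^{1/2}$ has law $\mathbb P_k$. In particular, its $\mathbb P_k$-expectation is 1. Moreover,
$$\ell(P^{1/2}P'P^{1/2},W)=\ell(P,W)+\ell(P',W_P).\tag{1}$$

We use three standard tools.

*Gaussian series* [16, Theorem 4.1.1]. Let $b$ be a trilinear form on Euclidean spaces $E_0\times E_1\times E_2$. Suppose that $b(\cdot,u,\cdot)$ and $b(\cdot,\cdot,v)$ have Frobenius norm at most $\sigma$ for all unit vectors $u,v$. Then, for standard Gaussian $g$,
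$$\mathbb E\max_{|u|=|v|=1}b(g,u,v)\le\sigma\sqrt{2\ln(\dim E_1+\dim E_2)}.\tag{2}$$

*Nets* [17]. The unit sphere of $\mathbb R^d$ has an $\eta$-net of size at most $(1+2/\eta)^d$. The norm of a bilinear form is at most twice its largest absolute value on pairs from a $1/4$-net. By Sudakov's inequality, a set $\mathcal D$ with $\mathbb E\sup_{x\in\mathcal D}\langle g,x\rangle\le w$ has an $\eta$-net of size $\exp O(w^2/\eta^2)$.

*Fiber measures* [7]. Let $X$ have density $\varphi$, let $Y$ be a smooth map, and put $JY=\det(DY\,DY^\top)^{1/2}$. The *fiber measure* at $y$ is $\varphi/JY$ times surface measure on $\{Y=y,\ JY>0\}$. It is defined for every $y$. By the coarea formula, its integral over $y$ is the law of $X$ restricted to $\{JY>0\}$. Fiber measures can be formed in stages and commute with invertible linear changes of $X$. An invertible affine change of $y$ rescales them by a determinant.

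## 2 Behavior under Fixed Measurements

Fix a constant $\delta\in(0,1/4]$. Until the end of the proof of Theorem 1, $n$ is large and $m,D,M$ are integers with
$$n/2\le m\le(1-\delta)n,\qquad n\le D\le3n^{1.1},\qquad M\le D.$$
Put
$$\tau=D/n,\qquad s=n^{0.75},\qquad\varepsilon=n^{-0.06},\qquad\rho=n^{-0.005}.$$
Asymptotic estimates are uniform in everything except $\delta$.

A *measurement* is a number $\langle A,W\rangle$ with $A$ symmetric. Under $\mathbb P_k$, a set of $d$ orthonormal measurements has covariance $(2/k)I$. This suggests a density of about $(k/4\pi)^{d/2}$ near the mean. The guess can be wrong when many measurements involve the same direction of $\mathbb R^M$, so we first set such directions aside.

**Lemma 1.** *Let $L_1$ be a space of symmetric $M\times M$ matrices of dimension at most $D+1$. There is a subspace $H\subseteq\mathbb R^M$ of dimension $h=O(n^{0.35})$ with the following property. Write $L:=L_1+\mathrm{Sym}(H)$ as an orthogonal sum $\mathrm{Sym}(H)\oplus K$. Write the elements of $K$ in block form with respect to $H\oplus H^\perp$ as*
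$$\Theta=\begin{pmatrix}0&B\\B^\top&T\end{pmatrix}.$$
*Then $d:=\dim K\le D+1$, and every orthonormal basis $(\Theta_i)$ of $K$ satisfies*
$$\sum_i\bigl(B_i^\top B_i+T_i^2\bigr)\preceq2sI.\tag{3}$$

*Proof.* For a space $L'$ of symmetric matrices, let $S(L')$ be the sum of the squares of an orthonormal basis. This matrix does not depend on the basis, increases with $L'$, and has trace $\dim L'$. Let $H$ be spanned by the eigenvectors of $S(L_1)$ with eigenvalue above $s$. Then $h\le(D+1)/s$. The matrix $S(L)-S(L_1)$ is positive semidefinite with trace at most $h^2\le s$. Hence the $H^\perp$-block of $S(K)\preceq S(L)$ is at most $2sI$. This is (3). Finally, $d=\dim L-\dim\mathrm{Sym}(H)\le\dim L_1$. □

For the rest of this section, $L$, $H$, and $K$ are fixed as in Lemma 1. The blocks of $\Theta'$ are called $B',T'$, and so on. Split the columns as $X=[X_H,X_\perp]$, and put
$$U(\Theta)=\binom{B}{T/2},\qquad V(\Theta)=\binom BT,\qquad F(X)=\Pi_K(W-I).$$
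If $DF$ denotes the derivative with respect to $X_\perp$, then
$$\langle DF(X)[\Xi],\Theta\rangle=2\langle XV(\Theta),\Xi\rangle,\qquad 2\langle V(\Theta),U(\Theta')\rangle=\langle\Theta,\Theta'\rangle.\tag{4}$$

**Definition 2.** The matrix $X$, or its Gram matrix $W$, is *$\eta$-regular* if
$$\bigl|\langle XZ(\Theta),XZ'(\Theta')\rangle-\langle Z(\Theta),Z'(\Theta')\rangle\bigr|\le\eta\,|\Theta|\,|\Theta'|$$
for all $\Theta,\Theta'\in K$ and $Z,Z'\in\{U,V\}$.

The left-hand side equals $|\langle W-I,Z(\Theta)Z'(\Theta')^\top\rangle|$. Regularity can therefore be checked by linear tests.

**Definition 3.** A *test* is a pair $(E,\theta)$ with $E$ symmetric, $|E|\le1$, and $\theta>0$. The matrix $W$ *fails* the test if $\langle E,W-I\rangle>\theta$. With $\bar\theta=\min(\theta,1)$, the *cost* of the test is $\kappa=\delta n\theta\bar\theta/16$. The *weight* of a list of tests is $\sum e^{-\kappa}$.

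Since $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$, failure implies
$$\ell(I-\bar\theta E/2,\,W)\ \ge\ \tfrac12\bigl(\theta\bar\theta/2-\bar\theta^2/4\bigr)\ \ge\ \theta\bar\theta/8.\tag{5}$$
By Markov's inequality, a fixed test fails with $\mathbb P_m$-probability at most $e^{-m\theta\bar\theta/8}\le e^{-\kappa}$.

**Lemma 2.** *There is a list of tests of weight $o(1)$ such that every $W$ passing all of them is $\varepsilon$-regular. The length of the list and its thresholds depend only on $n$ and $D$. In particular, $X$ is $\varepsilon$-regular with $\mathbb P_m$-probability $1-o(1)$.*

*Proof.* Take a $1/4$-net of the unit sphere of $K$. Let $\mathcal D$ consist of the symmetric parts of the matrices $\pm Z(\Theta)Z'(\Theta')^\top$ with $\Theta,\Theta'$ in the net. It has $e^{O(D)}$ elements, each of norm at most 1. It suffices to ensure $\langle E,W-I\rangle\le\varepsilon/2$ for all $E\in\mathcal D$.

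By (3), $\sum_i|Z(\Theta)Z'(\Theta_i)^\top|^2\le2s$ for unit $\Theta$, and likewise with the roles exchanged. Apply (2) to the four forms $\langle\Gamma,Z(\Theta)Z'(\Theta')^\top\rangle$, where $\Gamma$ is the Gaussian argument. This gives $\mathbb E\max_{E\in\mathcal D}\langle\Gamma,E\rangle=O(w)$ with $w=\sqrt{s\ln n}$.

We now use chaining. Let $\nu=O(\ln n)$ be the least integer with $w^24^\nu\ge D$. Put $\mathcal D_0=\{0\}$ and $\mathcal D_\nu=\mathcal D$. For $0<i<\nu$, let $\mathcal D_i$ be a $2^{-i}$-net of $\mathcal D$ of size $\exp O(w^24^i)$.

Every $E\in\mathcal D$ is the sum of the $\nu$ differences between its successive approximations. The $i$th difference has norm at most $3\cdot2^{-i}$ and takes $\exp O(w^24^i)$ values. Multiply each of these values by $2^i/3$ and test it with threshold $\theta_i=\varepsilon2^i/(6\nu)$. If all tests are passed, each difference contributes at most $\varepsilon/(2\nu)$, as required.

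Up to logarithmic factors,
$$\frac{w^24^i}{n\theta_i^2}\lesssim\frac{s}{n\varepsilon^2}=n^{-0.13},\qquad\frac{w^24^i}{n\theta_i}\lesssim\frac{\sqrt{sD}}{n\varepsilon}=O(n^{-0.015}).$$
Thus level $i$ has weight at most $\exp(-w^24^i)$. Padding each level with tests $E=0$ makes its length independent of $K$. □

Next, we estimate fiber measures by thickening the fiber to a tube, as in the Kac–Rice method. Fix $z=z_H+z_K\in\mathrm{Sym}(H)\oplus K$ with $|z|\le\varepsilon$. Fix $k\in\{m,n\}$ and $X_H$ with $X_H^\top X_H=I+z_H$.

Consider the fiber measure of $X_\perp\mapsto F(X)$ at $z_K$. Let $q_k(X_H)$ be the mass it gives to the $\rho$-regular matrices. Define
$$\mathcal S=\{(X_\perp,\Theta):F(X)=z_K,\ X\text{ is }\rho\text{-regular},\ \|T\|\le\rho\},$$
$$\Psi(X_\perp,\Theta)=X_\perp+XU(\Theta)=X_\perp J+X_HB,\qquad J:=I+T/2.$$

**Lemma 3.** *The Gaussian measure of $\Psi(\mathcal S)$ is $e^{\pm O(\rho D)}(4\pi/k)^{d/2}\,q_k(X_H)$.*

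*Proof.* Define a linear map $G=G_{X,\Theta}$ on $K$ by $G\Theta'=DF(X)[XU(\Theta')J^{-1}]$. By (4),
$$X\text{ is }\eta\text{-regular and }\|T\|\le\eta\le\tfrac12\quad\Longrightarrow\quad\|G-\mathrm{id}\|=O(\eta).\tag{6}$$

First we show that $\Psi$ is injective on $\mathcal S$. Suppose that $(X_\perp,\Theta')$ and $(X_\perp+\Delta,\Theta'')$ in $\mathcal S$ have the same image, and put $\Theta=\Theta'-\Theta''$. Then $\Delta=XU(\Theta)(I+T''/2)^{-1}$. Both matrices lie in the fiber, so
$$0=2\langle XV(\Theta),\Delta\rangle+\langle\Delta,\Delta T\rangle=(1+O(\rho))|\Theta|^2.$$
Hence $\Theta=0$ and $\Delta=0$.

The differential of $\Psi$ is $(\Xi,\Theta')\mapsto(\Xi+XU(\Theta')J^{-1})J$, where $\Xi\in\ker DF(X)$. Its Jacobian is $(\det J)^k|\det G|/JF$. By the area formula, the required measure is the integral over $\mathcal S$ of
$$|\det G|\,(\det J)^k\exp\Bigl(-k\langle X_\perp,XU(\Theta)\rangle-\tfrac k2|XU(\Theta)|^2\Bigr)$$
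with respect to the fiber measure and $d\Theta$. On $\mathcal S$ we have $|\det G|=e^{\pm O(\rho D)}$ and
$$\begin{aligned}
\ln\det J&=\tfrac12\operatorname{tr}T-\tfrac18|T|^2+O(\rho|\Theta|^2),\\
\langle X_\perp,XU(\Theta)\rangle&=\tfrac12\langle\Theta,W\rangle=\tfrac12\operatorname{tr}T+\tfrac12\langle\Theta,z_K\rangle,\\
|XU(\Theta)|^2&=|B|^2+\tfrac14|T|^2+O(\rho|\Theta|^2).
\end{aligned}$$
The traces cancel. Since $|\Theta|^2=2|B|^2+|T|^2$ and $|\langle\Theta,z_K\rangle|\le\varepsilon(1+|\Theta|^2)$, the integrand equals
$$\exp\bigl(-(1+O(\rho))\,k|\Theta|^2/4+O(\rho D)\bigr).$$
For standard Gaussian $g\in K$, (2) and (3) give $\mathbb E\|T(g)\|=O(\sqrt{s\ln n})=o(\rho\sqrt k)$. The condition $\|T\|\le\rho$ therefore removes at most half of the Gaussian integral over $\Theta$. □

**Lemma 4.** *Let $k=m$, and let $X_H$ be uniform subject to $X_H^\top X_H=I+z_H$. An independent $X_\perp$ with $N(0,1/m)$ entries lies in $\Psi(\mathcal S)$ with probability at least $1/2$.*

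*Proof.* Put $\Theta^*=F(X)$, with blocks $B^*,T^*$. Define a seminorm on $K$ by
$$\|\Theta\|_\circ=\|T\|+\max_{\Theta'\in K,\,|\Theta'|\le1}|BT'|.$$
We claim that with probability at least $1/2$,
$$X\text{ is }O(\varepsilon)\text{-regular},\qquad\|X_\perp\|+|\Theta^*|=O(\sqrt\tau),\qquad\|\Theta^*\|_\circ\le\varepsilon/\sqrt\tau.\tag{7}$$

For regularity, generate $X_H$ from a matrix $Y$ with $N(0,1/m)$ entries as $Y(Y^\top Y)^{-1/2}(I+z_H)^{1/2}$. We have $\mathbb E|Y^\top Y-I|^2=h(h+1)/m=o(\varepsilon^2)$. So $\|X_H-Y\|=O(\varepsilon)$ with probability $1-o(1)$, and Lemma 2 applies to $[Y,X_\perp]$.

Next, $\mathbb E\|X_\perp\|\le1+\sqrt{M/m}$ [17]. Given $X_H$, the variable $\langle\Theta^*,\Theta\rangle$ is centered with variance $(4|X_HB|^2+2|T|^2)/m$. Hence $\mathbb E|\Theta^*|^2\le3d/m$.

For the seminorm, apply (2) to the form $\langle B(g)T',\Xi\rangle$. For unit $\Theta'$ and $\Xi$, (3) gives
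$$\sum_i|B_iT'|^2\le2s,\qquad\sum_{i,j}\langle B_i,\Xi T_j\rangle^2\le\sum_j|\Xi T_j|^2\le2s.$$
Together with the earlier bound on $\|T(g)\|$, this yields $\mathbb E\|g\|_\circ=O(\sqrt{s\ln n})$.

We pass from $g$ to $\Theta^*$ by the usual symmetrization. Let $X_\perp'$ be an independent copy of $X_\perp$, and put $\bar X=(X_\perp+X_\perp')/2$. As $F$ is quadratic,
$$F(X)-F([X_H,X_\perp'])=DF([X_H,\bar X])[X_\perp-X_\perp'].$$
Given $X_H$ and $\bar X$, this vector is centered Gaussian. Its covariance is at most $(8/m)(2+b)^2\,\mathrm{id}$, where $b=\max_{|\Theta|\le1}|\bar XT|$. Applying (2) to $\langle\Gamma T,\Xi\rangle$, with $\Gamma\in\mathbb R^{m\times(M-h)}$ and $\sigma^2=\max(m,2s)$, gives $\mathbb Eb=O(\sqrt{\ln n})$. By Jensen's inequality,
$$\mathbb E\|\Theta^*\|_\circ=O\bigl(\sqrt{s/n}\,\ln n\bigr)=o(\varepsilon/\sqrt\tau).$$
Markov's inequality now proves the claim.

Assume (7). Let $X^\Theta=[X_H,\ X_\perp-XU(\Theta)J^{-1}]$. Then $\Psi(X^\Theta_\perp,\Theta)=X_\perp$, and the derivative of $\Theta\mapsto F(X^\Theta)$ is $-G_{X^\Theta,\Theta}$.

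Consider $\Theta=\beta\Theta^*+\Theta''$ with $0\le\beta\le1$ and $|\Theta''|\le r:=n^{-0.007}$. Since $J^{-1}=I-TJ^{-1}/2$, every unit $\Theta'\in K$ satisfies
$$|XU(\Theta)J^{-1}T'|=O\bigl(|B^*T'|+|B^*T|+\|X_\perp\|\|T^*\|+|XU(\Theta'')|\bigr)=O(\varepsilon+|\Theta''|).$$
So $X^\Theta$ is $O(\varepsilon+|\Theta''|)$-regular. Also $\|T\|\le\varepsilon+|\Theta''|$.

Integrating (6) along the segment from 0 to $\Theta^*$ gives
$$|F(X^{\Theta^*})|=O(\varepsilon\sqrt\tau)=O(n^{-0.01}).$$
By (6), the map $\Theta''\mapsto\Theta''+F(X^{\Theta^*+\Theta''})-z_K$ is $O(r)$-Lipschitz on the ball of radius $r$. Its value at 0 is $o(r)$, so it has a fixed point. The corresponding $\Theta$ satisfies $F(X^\Theta)=z_K$. Since $r=o(\rho)$, we get $(X^\Theta_\perp,\Theta)\in\mathcal S$. □

Let $p_k(z;\cdot)$ be the fiber measure of $X\mapsto\Pi_L(W-I)$ at $z$ under $\mathbb P_k$, and let $p_k(z)$ be its total mass.

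**Lemma 5.** *There is a number $\mathcal R=(n/m)^{D/2}e^{O(\rho D)}\ge1$, independent of $L$, such that for every $z\in L$ with $|z|\le\varepsilon$,*
$$p_n(z;\ X\text{ is }\varepsilon\text{-regular})\le\mathcal R\,p_m(z).$$

*Proof.* Lemma 3 gives $q_n\le e^{O(\rho D)}(n/4\pi)^{d/2}$. By Lemmas 3 and 4, the average of $q_m$ over $X_H$ is at least $e^{-O(\rho D)}(m/4\pi)^{d/2}$. Form the fiber measure in two stages, first for $X_H$ and then for $X_\perp$. It remains to compare the Wishart densities $f_k(C)$ of $C=X_H^\top X_H$.

We have $f_n/f_m=c\,\psi^{(n-m)/2}$, where $\psi(C)=e^{h-\operatorname{tr}C}\det C\le1$ and $c$ is a normalizing constant. By Jensen's inequality,
$$\ln c\le-\frac{n-m}2\,\mathbb E_m\ln\det C=-\frac{n-m}2\sum_{i=0}^{h-1}\mathbb E\ln\frac{\chi^2_{m-i}}m=O(h^2),$$
using $\mathbb E\ln\chi_j^2\ge\ln(j-2)$. Finally, $h^2=o(\rho D)$. □

## 3 Adaptive Measurements and Runtime

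A *procedure* obtains answers $y_i=\langle A_i,W\rangle$, where $A_i$ is a Borel function of $y_1,\dots,y_{i-1}$. It makes a bounded number of measurements. The same procedure can be run under $\mathbb P_n$ and under $\mathbb P_m$.

If $A_i$ lies in the span of its predecessors, its answer is already known, and we omit it from the transcript $y$. Integrals over $y$ include a sum over its possible lengths. For a transcript $y$, freeze the matrices chosen along $y$. Let $\pi_k(y;\cdot)$ be the fiber measure at $y$ of the resulting smooth map.

**Lemma 6.** *The measure $\pi_k(y;dX)\,dy$ is the joint law of the transcript and $X$, restricted to the event that the frozen map has surjective derivative at $X$.*

*Proof.* Use induction on the number of measurements. On the fiber of $(y_1,\dots,y_{i-1})$, the matrix $A_i$ is constant. Apply the coarea formula on this manifold to $X\mapsto\langle A_i,W\rangle$, where its tangential gradient is nonzero. The new Jacobian is the old one times the length of that gradient. □

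**Theorem 1.** *Let $\delta,m,D,M$ be as in Section 2. If a procedure makes at most $D$ measurements and outputs a matrix $P\succ0$ that is a Borel function of the answers, then*
$$\mathbb E_n\,e^{(n-m)\ell(P,W)}\le2e\mathcal R=(n/m)^{D/2}e^{o(D)}.$$

Lemma 5 applies only if $W_P$ is regular, which may fail for the given output. We therefore improve $P$ whenever a test fails, and charge the cost of that test. Penalizing likelihood by description length is the idea of Barron and Cover [4].

*Proof.* We use induction on the number $j\le D$ of measurements, keeping $D$ fixed. For $j=0$, Jensen's inequality bounds the expectation by 1. Let $j\ge1$.

*Tests at a matrix $Q\succ0$.* For symmetric $A$, put $\tilde A=Q^{-1/2}AQ^{-1/2}$, so that $\langle A,W\rangle=\langle\tilde A,W_Q\rangle$. Let $L_0$ be the span of $\tilde A_1,\dots,\tilde A_{j-1}$. Let $L_1$ be spanned by $L_0$, $\tilde A_j$, and $I-Q^{-1}$. Obtain $L,H,K$ from Lemma 1. We apply the following tests to $W_Q$:

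- the list of Lemma 2;
- a $1/2$-net of the unit sphere of $L\cap L_0^\perp$, with threshold $\varepsilon/4$;
- the normalized projection $\Pi_{L_0}(W_Q-I)$, or 0 if it vanishes, with threshold $\varepsilon/2$.

The space $L\cap L_0^\perp$ has dimension at most $h^2+2=O(n^{0.7})$, while the tests in the last two groups have cost $\Omega(n^{0.88})$. After padding, the list has a fixed index set, fixed costs, and weight at most $1/2$. If $W_Q$ passes all tests, then
$$W_Q\text{ is }\varepsilon\text{-regular}\qquad\text{and}\qquad|\Pi_L(W_Q-I)|\le\varepsilon.\tag{8}$$

The test matrices are determined by $Q$ and $y_1,\dots,y_{j-1}$, since these answers also determine $A_j$. The answer $y_j$ is not used. We choose all bases and nets in a Borel way, for instance by taking the first admissible choice from a countable dense family.

*Improving a matrix.* The *move* belonging to a test $(E,\theta)$ replaces $Q$ by $Q^{1/2}(I-\bar\theta E/2)Q^{1/2}$. For a finite word $\omega$ of test indices, let $Q_\omega$ be the result of performing these moves in order, recomputing the tests after each move. Let $\kappa(\omega)$ be the total cost. Then $\sum_\omega e^{-\kappa(\omega)}\le2$.

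Fix $Q$ with rational entries. Each $Q_\omega$ is the output of a procedure with $j-1$ measurements. By the induction hypothesis,
$$\sum_\omega\exp\bigl((n-m)\ell(Q_\omega,W)-\kappa(\omega)\bigr)$$
has finite expectation. Hence it almost surely has a largest term.

For a word $\omega$ attaining this maximum, $W_{Q_\omega}$ passes all tests. Otherwise, by (1) and (5), appending a failed test of cost $\kappa$ would raise $(n-m)\ell$ by at least $2\kappa$. Comparison with the empty word gives
$$e^{(n-m)\ell(Q,W)}\le\sum_\omega e^{-\kappa(\omega)}\,e^{(n-m)\ell(Q_\omega,W)}\,\mathbf 1\{\text{(8) holds at }Q_\omega\}.\tag{9}$$
Almost surely, this holds for all rational $Q$ simultaneously. The induction hypothesis has been used only for finiteness, so no constants accumulate.

*Comparing the two dimensions.* Now let $Q$ be the first rational symmetric matrix, in a fixed enumeration, with $e^{-1/(nM)}P\preceq Q\preceq P$. Since $W\succeq0$, we have $(n-m)\ell(P,W)\le(n-m)\ell(Q,W)+1$. By (9), it suffices to prove for each fixed $\omega$ that
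$$\mathbb E_n\bigl[e^{(n-m)\ell(Q_\omega,W)}\,\mathbf 1\{\text{(8) holds at }Q_\omega\}\bigr]\le\mathcal R.\tag{10}$$

Extend the procedure so that it measures $\langle A,W_{Q_\omega}\rangle$ for a spanning set of the space $L$ attached to $Q_\omega$. Both $z=\Pi_L(W_{Q_\omega}-I)$ and $\ell=\ell(Q_\omega,W)$ are then functions of the extended transcript $y$. For $\ell$, this holds because $I-Q_\omega^{-1}\in L$.

Tilt by $e^{k\ell}$ and change variables to $XQ_\omega^{1/2}$. In these coordinates, for $k\in\{m,n\}$,
$$e^{k\ell}\,\pi_k(y;\cdot)=c(y)\,p_k(z;\cdot).$$
The factor $c(y)$ comes from the change of basis in $L$ and does not depend on $k$.

On the event (8), the $H$-block of $W_{Q_\omega}$ is invertible, and $DF$ is onto by (6). Thus the frozen map has surjective derivative. By Lemmas 6 and 5, the left-hand side of (10) equals
$$\int_{|z|\le\varepsilon}e^{-m\ell}c(y)\,p_n(z;\varepsilon\text{-regular})\,dy\ \le\ \mathcal R\int\pi_m(y;\mathbb R^{m\times M})\,dy\ \le\ \mathcal R.\qquad\square$$

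To turn this into a runtime bound, we show that a point at distance $2^{-t}$ from the optimum yields $nt\ln2$ nats of log-likelihood.

**Theorem 2.** *Let $\gamma\in(0,1/2]$ be constant and $1\le t\le n^{1/10}$. An isotropic strategy that makes at most $(1-\gamma)(2\ln2)\,nt$ steps on SPHERE evaluates or outputs a point within distance $2^{-t}$ of $\mathbf o$ with probability $e^{-\Omega(nt)}$. Hence the expected number of steps needed is at least $(2\ln2-o(1))nt$.*

*This remains true if each step may ask for an arbitrary linear combination of the inner products of $\mathbf a-\mathbf o,\mathbf u_1,\dots,\mathbf u_k$.*

*Proof.* Fix the private random numbers, and put $N=\lfloor(1-\gamma)(2\ln2)nt\rfloor$ and $\alpha=2^{-t}$. We may assume that the strategy outputs a successful evaluated point if there is one.

Let $\mathbf u_0=\mathbf a-\mathbf o$. The answers and the final distance depend only on the Gram matrix of $\mathbf u_0,\dots,\mathbf u_N$. By rotation invariance, we may take these vectors to be the normalized columns of $X$ under $\mathbb P_n$, with $M=N+1$.

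A procedure simulates the strategy by first measuring the squared column lengths $r_i^2=W_{ii}$. After that, each step is one measurement of $W$. The total is $D=2N+1\in[n,3n^{1.1}]$.

Write the output as $\mathbf x=\mathbf o+\sum_{i=0}^Nv_i\mathbf u_i$, where $v_0=1$. Let $\Delta=\operatorname{diag}(r_i)$ and
$$P=\Delta^{-1}\bigl(I-e_0e_0^\top+\alpha^{-2}vv^\top\bigr)\Delta^{-1}.$$
The middle factor is positive definite with determinant $\alpha^{-2}$. Also $\langle P,W\rangle=N+|\mathbf x-\mathbf o|^2/\alpha^2$. So $|\mathbf x-\mathbf o|\le\alpha$ implies
$$2n\,\ell(P,W)\ge(2\ln2)\,nt+\sum_{i=0}^N\zeta_i,\qquad\zeta_i=n\bigl(r_i^2-1-\ln r_i^2\bigr).\tag{11}$$

Put $\eta=\gamma/4$. The $\zeta_i$ are nonnegative and i.i.d., and their law tends to $\chi_1^2$ as $n\to\infty$. Truncating at a large constant and applying Hoeffding's inequality gives $\sum\zeta_i\ge(1-\eta)(N+1)$ with probability $1-e^{-\Omega(N)}$.

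Apply Theorem 1 with $\delta=\eta/2$ and $m=\lfloor(1-\delta)n\rfloor$. By Markov's inequality,
$$\mathbb P_n\{2n\ell\ge(1+\eta)D\}\le\exp\Bigl(\tfrac D2\bigl(-\ln(1-\delta)-\delta(1+\eta)\bigr)+o(D)\Bigr)=e^{-\Omega(D)}.$$
Outside these two exceptional events, (11) would give
$$(2\ln2)\,nt\le(1+\eta)(2N+1)-(1-\eta)(N+1)\le(1+\gamma)N.$$
This contradicts the choice of $N$. □

The last sentence of the theorem allows, for example, reading the length of an evolution path at the price of one step.

The matching upper bound uses Arnold's weights [3]. We include a proof to cover a whole run in which the current distance is unknown.

**Theorem 3.** *For every constant $\gamma>0$ there are a constant $\lambda$ and an isotropic strategy that only ranks $\lambda$ mutants per generation and has the following property. Suppose $|\mathbf x-\mathbf o|<|\mathbf y-\mathbf o|$ implies $f(\mathbf x)<f(\mathbf y)$, and let $1\le t\le\mathrm{poly}(n)$. After at most $(1+\gamma)(2\ln2)\,nt$ evaluations of $f$, the output is within distance $2^{-t}$ of $\mathbf o$ with probability $1-e^{-\Omega(n)}$.*

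*Proof.* For a unit vector $\mathbf e$ and $\lambda$ independent uniform directions, put $g_i=\sqrt n\langle\mathbf u_i,\mathbf e\rangle$. Let $w_i$ be the expectation of the $i$th largest value $g_{(i)}$, and put $\Lambda=\sum w_i^2$. As $n\to\infty$, the $w_i$ tend to the expected normal order statistics. The mean square of these tends to 1 as $\lambda\to\infty$ [10]. Given a small constant $\eta>0$, fix $\lambda$ such that $\Lambda\ge(1-\eta)\lambda$ for large $n$.

Start with $\mathbf c=\mathbf a$ and $R=1$. In each generation, rank $\lambda$ fresh mutants $\mathbf c+R\mathbf u_i/\sqrt n$, best first, and set
$$\mathbf c'=\mathbf c+\frac R{\sqrt n}\,\mathbf v,\qquad\mathbf v=\sum_iw_i\mathbf u_{(i)},\qquad R'^2=\Bigl(1-\frac{(1-\eta)\Lambda}n\Bigr)R^2.$$
Let $\mathbf e$ point from $\mathbf c$ to $\mathbf o$. The ranking is almost surely that of the $g_i$, so $\mathbb E\langle\mathbf v,\mathbf e\rangle=\Lambda/\sqrt n$. Given the $g_i$, the components orthogonal to $\mathbf e$ are independent and centered. Hence $\mathbb E|\mathbf v|^2\le\Lambda(1+\lambda/n)$.

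For $\xi=|\mathbf c-\mathbf o|^2/R^2\le2$, it follows that
$$n\,\mathbb E[\xi'-\xi]\le\Lambda\bigl((\sqrt\xi-1)^2-\eta\xi\bigr)+O(1/n),\qquad n|\xi'-\xi|=O\Bigl(1+\sum_i|g_i|\Bigr).$$
The first bound is at most $-\Lambda\eta/2$ for $1\le\xi\le1+\eta$.

We finish with Hajek's drift argument [9]. The $g_i$ have uniformly bounded exponential moments. For a small constant $\theta>0$, the potential $\Phi=e^{\theta n(\xi-1)}$ therefore satisfies $\mathbb E\Phi'\le\Phi$ if $1\le\xi\le1+\eta$, and $\mathbb E\Phi'=O(1)$ if $\xi<1$. Stop when $\xi$ first exceeds $1+\eta$. By Markov's inequality, this happens within $j$ generations with probability $O(j)e^{-\theta\eta n}$.

Otherwise, $j=\lceil n(2t\ln2+\eta)/((1-\eta)\Lambda)\rceil$ generations suffice. They use $(1+O(\eta))(2\ln2)nt$ evaluations. □

Finally, we consider larger $t$. A strategy *stores $\mu$ points* if it keeps at most $\mu$ points, initially just $\mathbf a$, and every point it evaluates, stores, or outputs in step $k$ lies in their affine hull plus $\mathbb R\mathbf u_k$. The strategy of Theorem 3 stores $\lambda+1$ points. The case $\mu=1$ is the setting of [13].

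**Proposition 1.** *For strategies that store $\mu=o(n)$ points, the bound of Theorem 2 holds for all $t\ge1$. Without this restriction, $n(n+1)/2$ evaluations of SPHERE suffice to output $\mathbf o$ exactly.*

*Proof.* Enlarge the affine hull to dimension $\mu-1$ without changing its distance from $\mathbf o$. Adding a uniform direction multiplies the squared distance by $1-\xi$, where $\xi$ has law $\mathrm{Beta}(1/2,k/2)$ given the past and $k=n-\mu$. Passing to an affine subspace cannot decrease the distance.

The variable $-k\ln(1-\xi)$ has density proportional to $(1-e^{-x/k})^{-1/2}e^{-x/2}$. By dominated convergence, its moment generating function tends to that of $\chi_1^2$ at arguments below $1/2$. Success requires a sum of $N$ such variables to reach $(2\ln2)kt$. Chernoff's bound gives the first claim.

For the second claim, evaluate $\mathbf a+\mathbf u_i$ for $i\le n$ and $\mathbf a+\mathbf u_i+\mathbf u_j$ for $i<j\le n$. This determines the Gram matrix of $\mathbf a-\mathbf o,\mathbf u_1,\dots,\mathbf u_n$. Almost surely the $\mathbf u_i$ form a basis, so the Gram matrix determines the coefficients of $\mathbf o-\mathbf a$. □

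## 4 Conclusion

For $1\le t\le n^{1/10}$, the best leading constant for isotropic strategies on SPHERE is $2\ln2$ evaluations per dimension and halving. Ranks and a large constant population already come arbitrarily close to it. Exact values, unlimited memory, and arbitrary linear recombination bring no further gain to leading order.

The exponent $1/10$ comes from Lemmas 1, 2, and 4 and has not been optimized. By Proposition 1, it cannot be raised to 1. Whether the same constant holds for all $t=o(n)$ with unlimited memory is not settled here.
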